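\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\dm}{\Delta\mu}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Deep Quadratic Networks of Effective Rank Below Two\\ Increase Their Normalized Margin from Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Most theorems on the growth of normalized margins apply only after the training data have been separated. For low-rank quadratic networks, Liu, Li and Zhou proposed a margin $\dm\in[-1,1]$ intended to increase during all of training. They proved that it almost increases at any time when the trajectory satisfies three hypotheses. We prove that it increases from initialization, with no hypothesis on the trajectory. Take any unit inputs, no two of them parallel, and any labels. For a network of logarithmic depth and polynomial width whose Gaussian initialization has effective rank below two, with high probability $\dm$ increases strictly until it reaches $1-\epsilon$. It then stays above that level for a time exponential in a power of the width. This holds for gradient flow, gradient descent and shuffled SGD. The threshold two is sharp, and so is the leading dependence of the depth on the separation of the inputs. For one layer and nearly orthogonal inputs we cover all times, with an error of optimal order. We also recover the original inequality under weaker hypotheses.
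\end{abstract}

\section{Introduction}

A classifier trained with the cross-entropy loss can lower its loss simply by rescaling its outputs, so progress is better measured by a scale-invariant margin. For homogeneous networks, a smoothed version of the smallest normalized margin increases once all training points are classified correctly and the loss is small \cite{LL}. That theorem does not cover the period in which the accuracy actually improves.

To describe this period, Liu, Li and Zhou \cite{LLZ} introduced an average margin $\dm$, normalized by the network output. They studied it for their Low-Rank Dendritic Integration-Based Quadratic Neural Network (Low-Rank DIQNN), whose neurons compute
\begin{equation}\label{neuron}
h\longmapsto \sum_{b=1}^r\ip{\mathbf c_b}{h}^2 .
\end{equation}
Their main theorem bounds $d\dm/dt$ from below by a nonpositive error term, under three hypotheses on the trajectory near time $t$. The hypotheses are not derived from properties of the data or the initialization. The first is an exact conservation law, which already fails in their XOR example. We show that it cannot simply be deleted.

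Our main result, Theorem~\ref{main}, replaces all three hypotheses by conditions on depth, width and initialization, which can be checked before training. It applies to every labelled set of pairwise non-parallel unit vectors. Some restriction on parallel inputs is natural, since the network cannot distinguish $x$ from $-x$. The conclusion is strict increase from time zero up to any prescribed level $1-\epsilon$, also for discrete and stochastic algorithms. The deciding quantity is the effective rank $\bar r$ of the neurons at initialization, which equals $r$ for i.i.d.\ weights. The theorem holds for $\bar r<2$, and Theorem~\ref{sharp} shows that it fails for $\bar r\ge2$.

Section 2 reviews earlier work, and Section 3 defines the network and the algorithms. Section 4 states the results, first for XOR and then in general. Section 5 concludes. All proofs are in the supplementary materials.

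\section{Related Work}

\textbf{Margins of homogeneous networks.} Lyu and Li \cite{LL} proved late-phase monotonicity of a smoothed minimum margin, and Ji and Telgarsky \cite{JT} proved convergence of the parameter direction. The late-phase theory has since been extended to near-homogeneous networks \cite{Cai}, SGD \cite{SS}, Adam and Muon \cite{GV}, and mirror flow \cite{JM}. These works normalize by the size of the parameters. The closest work to ours is \cite{LLZ}, from which we take the model, the margin and the question. We know of no later improvement of its margin theorem. Table~\ref{tab} compares the settings.

\begin{table}[ht]
\centering\footnotesize
\caption{Results on increasing normalized margins. GF is gradient flow and GD is gradient descent.}\label{tab}
\begin{tabular}{lllll}
\toprule
Work & Margin & Period & Main hypothesis & Proved for\\
\midrule
\cite{LL,Cai} & smoothed minimum & after separation & the loss becomes small & GF, GD\\
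\cite[Theorem 1]{LLZ} & $\dm$ & all times & XOR, one initialization & GF\\
\cite[Theorem 2]{LLZ} & $\dm$ & one instant & (H1)--(H3) on the trajectory & GF\\
Theorem~\ref{diag}, one layer & $\dm$ & all times & nearly orthogonal inputs & GF, GD, SGD\\
Theorem~\ref{main}, width $w$ & $\dm$ & $[0,\exp(w^{1/10})]$ & deep, wide, $\bar r<2$ & GF, GD, SGD\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Nearly orthogonal data.} The idea of keeping the losses of all examples comparable is due to Chatterji and Long \cite{CL}. It was developed for two-layer networks in \cite{FCB,FVB,KCG}, where it gives growth of unnormalized margins from the start of training. Our Lemma~\ref{ratio} is a bound of this kind for multiclass quadratic outputs.

\medskip\noindent\textbf{Tangent kernels of deep networks.} We use the neural tangent kernel \cite{JGH} and the transition between order and chaos \cite{Poole}. It is known that the infinite-width kernel becomes diagonal with depth in the chaotic phase \cite{XPS,AAK}, and that its normalized off-diagonal entries tend to $1/3$ at the transition \cite{XPS}. Lemma~\ref{limit} is the version of these facts for the neuron \eqref{neuron}. The all-layer training theorem of \cite{AAK} concerns the square loss and bounded activations, so we prove the finite-width estimates we need. They use Gaussian conditioning as in \cite{Arora}, and control of the linearization error through sup norms as in \cite{LZB}.

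\section{Low-Rank DIQNN and its training}

\subsection{Network and initialization}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The data are $(x_n,y_n)\in\R^d\times[k]$ for $n\in[N]$, with $k\ge2$. The network has $l$ layers of neurons \eqref{neuron}. Each hidden layer has $w$ neurons, and the last layer has $k$. On input $x_n$, let $z_{nc}\in\R^r$ collect the $r$ inner products formed by output neuron $c$, and let $z_n=(z_{nc})_c$. The logits are
\[
\Phi_{nc}=|z_{nc}|^2 .
\]

\begin{definition}[Gaussian initialization]\label{init}
Fix $\omega_1,\dots,\omega_r>0$ with sum $1$. Put
\[
\beta=\sum_b\omega_b^2,\qquad \bar r=\frac1\beta,\qquad \chi=\frac4{\bar r+2},\qquad
\varsigma=\frac1{\sqrt{(1+2\beta)w}},\qquad \sigma=\varsigma^{(2^{l-1}-1)/(2^l-1)} .
\]
All weights are independent centered Gaussians. The entries of $\mathbf c_b$ have variance $\sigma^2\omega_b$ in hidden neurons and $\sigma^2\beta$ in output neurons. We call $\bar r$ the effective rank.
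\end{definition}

The scale $\sigma$ makes the initial logits of order one. For $\omega_b=1/r$ the weights are i.i.d.\ and $\bar r=r$. At every rank $r$, taking $\omega_1>1/\sqrt2$ gives $\bar r<2$.

\subsection{Training algorithms}

Let $p_{nc}$ be the softmax probabilities, $q_n=1-p_{ny_n}$, and $\mathcal L=-\frac1N\sum_n\log p_{ny_n}$. Let $J_n=\partial z_n/\partial\theta$, and define the force $f_n$ on example $n$ by
\[
f_{ny_n}=q_nz_{ny_n},\qquad f_{nc}=-p_{nc}z_{nc}\quad(c\ne y_n).
\]
Stacking the examples gives $-\nabla\mathcal L=\frac2NJ^Tf$. We write gradient flow as
\begin{equation}\label{flow}
\dot\theta=\lambda^{-1}J^Tf,\qquad\text{so that}\qquad \dot z=Kf,\quad K=\lambda^{-1}JJ^T .
\end{equation}
The constant $\lambda>0$ only fixes the unit of time.

In SGD with step size $\eta$, each epoch splits $[N]$ into batches in an arbitrary way. For each batch $I$ in turn it performs
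\[
\theta\leftarrow\theta+\eta\lambda^{-1}\sum_{n\in I}J_n^Tf_n .
\]
This includes gradient descent and random reshuffling. An epoch lasts time $\eta$. The path of SGD is the polygon through its iterates. We interpolate $z$ linearly between the ends of epochs and compute the margin from this interpolation. It therefore equals the margin of the network at the end of every epoch.

\section{Analyzing the margin of Low-Rank DIQNN}

\subsection{Normalized margin}

Let $j_n\ne y_n$ be a wrong class with the largest logit. The margin of \cite{LLZ} is
\[
\dm=\frac1N\sum_n\mu_n,\qquad \mu_n=\frac{\Phi_{ny_n}-\Phi_{nj_n}}{|\Phi_n|}\in[-1,1].
\]
Time derivatives are right derivatives. In case of a tie, $j_n$ is a tied class whose logit grows fastest. Let $g_n=\nabla_{z_n}\mu_n$, with $j_n$ held fixed.

We recall the main theorem of \cite{LLZ}. Let $\Phi$ be $C^1$ and $L$-homogeneous in $\theta$, and let $\dot\theta=-\nabla\mathcal L$. Put
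\[
s_{nc}=\Phi_{ny_n}-\Phi_{nc},\quad M=\max_{n,c}|\nabla_\theta s_{nc}|,\quad a_n=\frac{|\Phi_n|}{|\theta|^L},\quad
\mathbf a=(1/a_n)_n,\quad \mathbf v=(p_{nj_n})_n,\quad m=\cos(\mathbf a,\mathbf v).
\]
Let $\nabla^\perp$ denote the component of the gradient orthogonal to $\theta$. Let $A$ be the Gram matrix of the vectors $\nabla^\perp s_{nj_n}$, and $\kappa(A)$ its condition number. The hypotheses, imposed near time $t$, are:
\begin{itemize}
\item[(H1)] every $a_n$ is constant in time;
\item[(H2)] $\Phi_{nj_n}-\Phi_{nc}\ge\Gamma>0$ for all $n$ and all $c\ne y_n,j_n$;
\item[(H3)] $\kappa(A)-1\le 2m/\sqrt{1-m^2}$.
\end{itemize}
The conclusion is
\begin{equation}\label{old}
\frac{d\dm}{dt}\ge-\frac{M^2\|\mathbf a\|_1}{N|\theta|^L}(k-2)e^{-\Gamma}.
\end{equation}

Our substitute for (H1) and (H2) is the following property of quadratic outputs.

\begin{lemma}\label{key}
Whenever $z_n\neq0$,
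\[
\ip{g_n}{f_n}\ge\frac{q_n\Phi_{ny_n}}{|\Phi_n|}(1-\mu_n),\qquad |g_n|^2\le\frac{40}{|\Phi_n|}(1-\mu_n).
\]
\end{lemma}

Thus an example's own force never lowers its margin, whether or not it is classified correctly. Any decrease comes from the deviation of $K$ from a multiple of the identity.

\subsection{XOR problem}

Since the network is even, XOR amounts to two orthogonal inputs with different labels. On the XOR trajectory of \cite{LLZ}, the ratio $\xi^2$ of the wrong logit to the correct one falls strictly from $1$ to $0$. There $a_n$ is proportional to $\sqrt{1+\xi^4}/(1+\xi^2)$, so (H1) holds on no time interval. If the two inputs are tilted slightly, monotonicity itself can fail.

\begin{theorem}\label{xor}
Let $x_1,x_2$ be unit vectors with labels $1,2$ and inner product $\delta\in(0,1)$. Run gradient flow with $l=r=1$ and $k=2$, starting from $z_{11}=z_{22}\ne0$ and $z_{12}=z_{21}=0$. Then $\dm(0)=1$, $d\dm/dt<0$ for all $t>0$, and
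\[
\lim_{t\to\infty}\dm=\sqrt{\frac{2-2\delta^2}{2-\delta^2}}\le1-\frac{\delta^2}4 .
\]
\end{theorem}

In this example (H2) is empty, and (H3) is no restriction because $m=1$ by symmetry. The right side of \eqref{old} is zero. Hence \eqref{old} is false without (H1).

\subsection{General set up}

We first strengthen the statement at a single instant.

\begin{theorem}\label{instant}
\textup{(a)} In the setting of \eqref{old}, assume only \textup{(H1)} and $\kappa(A)-1\le2m/(1-m)$. Then
\[
\frac{d\dm}{dt}\ge-\frac{M^2\|\mathbf a\|_1}{N|\theta|^L}\cdot\frac1N\sum_n\sum_{c\ne y_n,j_n}p_{nc}.
\]
\textup{(b)} For Low-Rank DIQNN under \eqref{flow}, suppose that $f$, $g$ and all $z_n$ are nonzero. Then $m'=\cos(g,f)\ge0$, and $d\dm/dt\ge0$ whenever $\kappa(K)-1\le2m'/(1-m')$.
\end{theorem}

Part (a) implies \eqref{old}, since $1-m\le\sqrt{1-m^2}$ and (H2) gives $p_{nc}\le e^{-\Gamma}$. Part (b) needs neither (H1) nor (H2), and has no error term. Both parts still involve an angle that changes during training. The next theorem removes it.

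\begin{definition}
The margin is $\epsilon$-monotone on $[0,T]$ if it increases strictly as long as it is below $1-\epsilon$, and never falls below $1-\epsilon$ after reaching that level.
\end{definition}

\begin{definition}
The defect of a set $\mathcal T$ of parameters is
\[
\max_n\sum_{n'}\ \sup_{\theta,\theta'\in\mathcal T}\big\|\lambda^{-1}J_n(\theta)J_{n'}(\theta')^T-\mathbf 1[n=n']I\big\| .
\]
\end{definition}

\begin{theorem}\label{diag}
There is an absolute constant $C$ with the following property. Let $B\ge\max(k,3)$ be such that, at initialization,
\begin{equation}\label{B}
\Phi_{ny_n}\ge1/B,\qquad \Phi_{nc}\le\log B\qquad\text{for all }n,c,
\end{equation}
and put $\Lambda=B^C$. Suppose that the path up to time $T\le\infty$ lies in a set of defect at most $\delta\le1/\Lambda$. For SGD, let $\eta\le\delta/\Lambda$, and let $T$ be infinite or the end of an epoch. Then, for $0\le t<T$,
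\begin{equation}\label{new}
\frac{d\dm}{dt}\ge\frac{\Lambda^{-1}(1-\dm)-\Lambda\delta^2}{(1+t)\log(e+t)},
\qquad
1-\dm\le\frac{\Lambda}{\log(e+t)}+\Lambda\delta^2 .
\end{equation}
In particular, the margin is $\epsilon$-monotone for every $\epsilon>\Lambda^2\delta^2$.
\end{theorem}

For one layer, $J_nJ_{n'}^T=\ip{x_n}{x_{n'}}I$. With unit inputs and $\lambda=1$, the whole parameter space has defect $\max_n\sum_{n'\ne n}|\ip{x_n}{x_{n'}}|$. The hypotheses then involve only the data and the initialization, and $T=\infty$. Theorem~\ref{xor} shows that the order $\delta^2$ is optimal.

For gradient flow on orthonormal inputs we may take $\delta=0$. The margin then increases to $1$ for all $N$, $k$ and $r$, from every initialization with nonzero correct logits. This contains the XOR theorem of \cite{LLZ}.

\subsection{Deep networks on arbitrary data}

Depth removes the need for nearly orthogonal inputs. In this subsection the network is initialized as in Definition~\ref{init}, all layers are trained, and the unit of time is
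\[
\lambda=\bar\Theta/\sigma^2,\qquad \bar\Theta=1+\chi+\dots+\chi^{l-1}.
\]

\begin{theorem}[Main theorem]\label{main}
Let $\bar r<2$, so that $\chi>1$. There is a constant $C=C(\omega)$ with the following property. Let $x_1,\dots,x_N$ be unit vectors with $|\ip{x_n}{x_{n'}}|\le1-\gamma$ for $n\ne n'$, where $\gamma\in(0,1]$. Let the labels be arbitrary. Let $\epsilon,\tau\in(0,1)$ and $H=Nk/(\epsilon\tau)$, and suppose that
\[
\chi^l\ge\frac{l\,H^C}{\gamma},\qquad w\ge2^{Cl}.
\]
With probability at least $1-\tau$ over the initialization, the following hold for gradient flow, and for SGD with any $\eta\le H^{-C}$ and any choice of batches:
\begin{itemize}
\item the margin is $\epsilon$-monotone on $[0,\exp(w^{1/10})]$;
\item $\dm(t)\ge1-\epsilon$ on the nonempty interval $\exp(H^C)\le t\le\exp(w^{1/10})$.
\end{itemize}
\end{theorem}

Thus depth $O(\log(H/\gamma))$ and width polynomial in $H/\gamma$ suffice, in every input dimension. The proof also gives \eqref{new} on this time interval. The conditions on rank and depth are needed, as we now show.

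\begin{theorem}\label{sharp}
Fix $\omega$, $k=2$, and class sizes $N_1>N_2\ge1$. Consider a sequence of networks on unit inputs with $l\ge2$, $w\to\infty$ and $w\ge(2^lN)^C$, where $C=C(\omega)$ is large. Assume one of the following:
\begin{itemize}
\item[\textup{(i)}] $\bar r>2$, the inputs are fixed, and $l\to\infty$;
\item[\textup{(ii)}] $\bar r=2$, the inputs are fixed and pairwise non-parallel, $N_1\ge N_2+3$, and $l\to\infty$;
\item[\textup{(iii)}] $\bar r<2$, $\ip{x_n}{x_{n'}}=1-\gamma$ for all $n\ne n'$, and $l\chi^l\gamma\to0$.
\end{itemize}
Then, under gradient flow, the probability that $\dm(0)<1-1/N$ and $\frac{d\dm}{dt}(0)<0$ has a positive lower limit.
\end{theorem}

So the guarantee of $\epsilon$-monotonicity on all such data, at all large depths and widths, holds exactly when $\bar r<2$. For i.i.d.\ weights this means rank one. If $\bar r<2$, the quantities $N\ge3$, $\epsilon$, $\tau$ are fixed with $\epsilon,\tau$ small, and $\gamma\to0$, the worst-case threshold depth is $(1+o(1))\log(1/\gamma)/\log\chi$.

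\section{Conclusion}

The increase of the margin observed in \cite{LLZ} can be proved from initialization, for arbitrary non-parallel unit inputs, when the network is deep and wide and has effective rank below two. Theorem~\ref{main} has two limitations. Its proof takes place in the regime where the tangent kernel hardly moves, which under the cross-entropy loss need not last forever (see the discussion in \cite{Plenk}). We do not know whether the margin stays above $1-\epsilon$ for all time at finite width. Also, the theorem holds for random labels, so an increasing margin does not by itself imply a small test error. A generalization bound would have to use the structure of the data as well.

\appendix
\section*{Supplementary materials}

\section{Proof of the lemma on the normalized margin}

\begin{proof}[Proof of Lemma~\ref{key}]
Drop the index $n$, and put $S=\sum_{c\ne y}\Phi_c^2$. In the direction $f$, the derivative of $\Phi_y$ is $2q\Phi_y$, and that of $\Phi_c$ is $-2p_c\Phi_c$ for $c\ne y$. The quotient rule gives
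\[
\ip gf=\frac2{|\Phi|^3}\Big[(q+p_j)\Phi_y^2\Phi_j+\sum_{c\ne y}\Phi_c^2\big((q+p_c)\Phi_y+(p_j-p_c)\Phi_j\big)\Big]
\ge\frac{2q\Phi_y}{|\Phi|^3}(\Phi_y\Phi_j+S),
\]
because $p_j\ge p_c$. Since $\Phi_y\le|\Phi|\le\Phi_y+\sqrt S$ and $\Phi_j\le\sqrt S$, we also have
\[
(1-\mu)|\Phi|^2=|\Phi|(|\Phi|-\Phi_y)+|\Phi|\Phi_j\le S+(\Phi_y\Phi_j+S).
\]
This proves the first inequality.

For the second, let $\phi=\Phi/|\Phi|$. Then
\[
|g|^2=\frac4{|\Phi|}\Big[\phi_y(1-\mu\phi_y)^2+\phi_j(1+\mu\phi_j)^2+\mu^2\sum_{c\ne y,j}\phi_c^3\Big].
\]
Both $1-\phi_y$ and $\phi_j$ are at most their sum, which is $1-\mu$. The number $1-\mu\phi_y=(1-\phi_y)+\phi_y(1-\mu)$ lies between $0$ and $\min\{2,2(1-\mu)\}$. Hence each of the first two terms in the bracket is at most $4(1-\mu)$. The third is at most $1-\phi_y^2\le2(1-\mu)$.
\end{proof}

\section{Proof of the theorem on the XOR problem}

\begin{proof}[Proof of Theorem~\ref{xor}]
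Take $\lambda=1$. By uniqueness of solutions, the symmetry $z_{11}=z_{22}$, $z_{12}=z_{21}$ persists. So $q_1=q_2=q$, and
\[
\dot z_{11}=q(z_{11}-\delta z_{21}),\qquad \dot z_{21}=q(\delta z_{11}-z_{21}).
\]
The system is linear in the time $s=\int_0^tq$. We have $s\to\infty$, since otherwise $z$ would be bounded and $q$ would be bounded below. The ratio $\xi=z_{21}/z_{11}$ satisfies $d\xi/ds=\delta-2\xi+\delta\xi^2$. It therefore increases strictly from $0$ to the root $\xi_*\in(0,1)$ of $2\xi_*=\delta(1+\xi_*^2)$, while $|z_{11}|$ increases. Finally, $\dm=(1-\xi^2)/\sqrt{1+\xi^4}$ has negative derivative for $\xi\in(0,1)$. Substituting $\xi_*$ gives the limit.
\end{proof}

\section{Proofs of the theorems under the general set up}

\subsection{A single instant}

\begin{proof}[Proof of Theorem~\ref{instant}]
If a symmetric matrix $Z$ has spectrum in $[\lambda_-,\lambda_+]$, then $\|Z-\frac{\lambda_++\lambda_-}2I\|\le\frac{\lambda_+-\lambda_-}2$. This gives the classical estimate of Wielandt type
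\[
\ip{u}{Zv}\ge\tfrac12|u||v|\big[(\lambda_++\lambda_-)\cos(u,v)-(\lambda_+-\lambda_-)\big].
\]
For $Z\succeq0$, the right side is nonnegative when $\kappa(Z)-1\le2\cos(u,v)/(1-\cos(u,v))$. Part (b) follows from $d\dm/dt=\ip g{Kf}/N$ and Lemma~\ref{key}.

For part (a) we use the decomposition of \cite{LLZ}. By Euler's identity, the gradient of $s_{nc}/|\theta|^L$ is $\nabla^\perp s_{nc}/|\theta|^L$. So (H1) gives
\[
\frac{d\dm}{dt}=\frac1{N|\theta|^L}\Big\langle\sum_n\frac{\nabla^\perp s_{nj_n}}{a_n},\ \frac1N\sum_n\sum_{c\ne y_n}p_{nc}\nabla s_{nc}\Big\rangle .
\]
The terms with $c=j_n$ contribute $\ip{\mathbf a}{A\mathbf v}/(N^2|\theta|^L)\ge0$. The Cauchy--Schwarz inequality bounds the other terms as claimed.
\end{proof}

\subsection{The whole trajectory}

\textbf{Idea.} An example that roughly follows its own force has a force of size $(1+t)^{-1}\log^{-1/2}(e+t)$. All forces therefore remain comparable, and a small defect cannot make one example overpower another.

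In this subsection, $\asymp$ means that the ratio of the two sides lies in $[B^{-C},B^C]$ for an absolute constant $C$.

\begin{lemma}[One example]\label{one}
Drop the index $n$, and put $\Psi=\sum_{c\ne y}\Phi_c$. Let $z$ be piecewise $C^1$ on $[0,T]$, with \eqref{B} at time $0$. Suppose that $|\dot z-f|\le\nu q|z_y|$ with $\nu\le1/4$. Then
\[
\Phi_y\asymp|z|^2\asymp\log(e+t),\qquad q\Phi_y\asymp\frac1{1+t},\qquad \Psi\le2B^2+8\nu^2\Phi_y .
\]
\end{lemma}

\begin{proof}
We have $\frac d{dt}|z_y|\ge(1-\nu)q|z_y|$. Hence $\Phi_y\ge1/B$ and $\int_0^t|\dot z-f|\le2\nu|z_y(t)|$. Since $\ip{z_c}{f_c}\le0$ for $c\ne y$, each of $|z_c|$ and $\sqrt\Psi$ exceeds its initial value by at most this integral. Thus
\[
\Phi_c\le2\log B+\Phi_y/2,\qquad \Psi\le2B^2+8\nu^2\Phi_y .
\]
It follows that $|z|^2\asymp\Phi_y$. As $q|z_y|\le|f|\le q|z|$, also $|f|\asymp q|z_y|$.

Let $X=\log(p_y/q)=\Phi_y-\log\sum_{c\ne y}e^{\Phi_c}$, with initial value $X_0$. Then
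\begin{equation}\label{odds}
1/q=1+e^X,\qquad \Phi_y/2-3\log B\le X\le\Phi_y,\qquad -2\log B\le X_0\le\log B .
\end{equation}
Since $\nabla_zX=2f/q$ and $|\dot z-f|\le|f|/4$, we get $\dot X\asymp|f|^2/q\asymp q\Phi_y$. In particular $X$ increases. Put
\[
Y=1+(X-X_0)+(e^X-e^{X_0})\ge1,\qquad\text{so that}\qquad \dot Y=\dot X/q\asymp\Phi_y .
\]
From $X-X_0\le B^2e^X$ and $e^{X_0}\le B$ we obtain $Y\le(1+B^2)/q$ and $1/q\le(1+B)Y$. These bounds, \eqref{odds} and $\Phi_y\ge1/B$ give $\Phi_y\asymp1+\log Y$. Separating variables,
\[
1+t\asymp1+\int_1^Y\frac{ds}{1+\log s}\asymp\frac Y{1+\log Y}\asymp\frac1{q\Phi_y}.
\]
Finally, $\sqrt Y/2\le Y/(1+\log Y)\le Y$, so $1+\log Y\asymp\log(e+t)$.
\end{proof}

\begin{lemma}[Comparable forces]\label{ratio}
Let $F=\max_n|f_n|$. There is an absolute constant $C_0$ with the following property. Suppose that \eqref{B} holds and that $|\dot z_n-f_n|\le\delta'F$ on $[0,T]$ for all $n$, where $\delta'\le B^{-C_0}/8$. Then Lemma~\ref{one} applies to every example with $\nu=B^{C_0}\delta'$, and
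\begin{equation}\label{force}
F\asymp(1+t)^{-1}\log^{-1/2}(e+t).
\end{equation}
\end{lemma}

\begin{proof}
Let $R=F/\min_nq_n|z_{ny_n}|$. On any initial interval where $R$ is finite and $\delta'R\le1/4$, Lemma~\ref{one} applies. It shows that all $|f_n|$ and all $q_n|z_{ny_n}|$ have the order \eqref{force}. Hence $R\le B^{C_0}$ there, for an absolute $C_0$. The same bound holds at $t=0$ by \eqref{B}. Thus $\delta'R\le1/8$ on the interval, and by continuity the interval extends to $[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{diag}]
We first show that
\begin{equation}\label{pert}
|\dot z_n-f_n|\le8\delta F\qquad\text{for all }n .
\end{equation}
For gradient flow this is immediate from the definition of the defect.

For SGD we use induction on the epochs. Suppose that \eqref{pert} holds before the start $t$ of an epoch, and write $F_t=F(t)$. By Lemmas~\ref{one} and~\ref{ratio}, $F_t(1+|z_n|)$ and $q_n(1+|z_n|^2)$ are at most $B^{O(1)}$ at time $t$. Consider the ball of radius $4\eta F_t$ about $z_n(t)$. If the exponent in $\Lambda$ is large, the logits change by at most $1$ on this ball, so $q_n$ changes by a factor of at most $e^2$. The softmax Jacobian is positive semidefinite with trace at most $2q_n$. Hence, on the ball,
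\[
\|\partial f_n/\partial z_n\|\le q_n(1+4|z_n|^2)\le B^{O(1)} .
\]
As $\eta\le\delta/\Lambda$, the force $f_n$ stays within $\delta F_t$ of $f_n(t)$ there.

A step from $\theta$ to $\theta^+$ with batch $I$ changes $z_n$ by
\[
\eta\sum_{n'\in I}\int_0^1\lambda^{-1}J_n\big(\theta+s(\theta^+-\theta)\big)J_{n'}(\theta)^Tf_{n'}(\theta)\,ds .
\]
Each $n'$ is used once in the epoch. By induction on the batches, every $z_n$ moves by at most $\eta(1+\delta)^2F_t$ and so stays in its ball. Over the whole epoch,
\[
\big|\eta^{-1}(z_n(t+\eta)-z_n(t))-f_n(t)\big|\le\delta(1+\delta)F_t+\delta F_t\le3\delta F_t .
\]
On the interpolating segment we therefore have $|\dot z_n-f_n|\le4\delta F_t$ and $F\ge F_t/2$. This proves \eqref{pert}.

By Lemma~\ref{ratio}, Lemma~\ref{one} now applies with $\nu=8B^{C_0}\delta$. Lemma~\ref{key} and the inequality of arithmetic and geometric means give
\[
\dot\mu_n\ge\ip{g_n}{f_n}-\nu q_n|z_{ny_n}||g_n|
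\ge q_n\Big[\frac{\Phi_{ny_n}}{2|\Phi_n|}(1-\mu_n)-20\nu^2\Big].
\]
Here $\Phi_{ny_n}\asymp|\Phi_n|$ and $q_n\asymp((1+t)\log(e+t))^{-1}$. Averaging over $n$ gives the first inequality in \eqref{new}. The second follows from
\[
1-\mu_n\le2\Psi_n/\Phi_{ny_n}\le4B^2/\Phi_{ny_n}+16\nu^2 .
\]
If $\epsilon>\Lambda^2\delta^2$, the derivative is positive whenever $\dm\le1-\epsilon$. This implies $\epsilon$-monotonicity.
\end{proof}

We record a consequence of the proof. Define the total force up to time $t$ as $\int_0^t\sum_n|f_n|$ for gradient flow, and as the sum of $\eta|f_n|$ over all uses of an example for SGD. By \eqref{force}, for a large enough exponent in $\Lambda$,
\begin{equation}\label{total}
\text{total force}\le N\Lambda\sqrt{\log(e+t)} .
\end{equation}
This also holds for an SGD path stopped inside an epoch or inside a step. Indeed, the bound $|f_n|\le2F_t$ at the start of a step used the defect only along the earlier steps.

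\section{Proofs of the theorems on deep networks}

We use the rescaled network
\[
h^0=x,\qquad u^i=W^ih^{i-1},\qquad h^i_j=\varsigma|u^i_j|^2\quad(i<l),\qquad z=u^l,
\]
where $u^i_j\in\R^r$ belongs to neuron $j$ of layer $i$. The factors $\varsigma$ multiply $z$ by $\varsigma^{2^{l-1}-1}$, and $z$ is homogeneous of degree $2^l-1$. So this network at $\theta$ equals the original network at $\sigma\theta$. In the new coordinates the initial variances are $\omega_b$ and $\beta$, and the algorithms have the same form with $\lambda=\bar\Theta\ge1$.

\subsection{The limiting kernel}

For a pair of unit inputs $x_n,x_{n'}$, define
\begin{equation}\label{rec}
\rho_0=\Theta_1=\ip{x_n}{x_{n'}},\qquad
\rho_{i+1}=\frac{1+2\beta\rho_i^2}{1+2\beta}=1-\frac\chi2(1-\rho_i^2),\qquad
\Theta_{i+1}=\rho_i+\chi\rho_{i-1}\Theta_i .
\end{equation}
For $n=n'$ we have $\rho_i=1$ and $\Theta_l=\bar\Theta$.

\begin{lemma}\label{limit}
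Let $n\ne n'$.

\textup{(a)} If $\bar r<2$ and $|\rho_0|\le1-\gamma$, then $|\Theta_l|\le l/\min(\gamma,1-\bar r/2)$.

\textup{(b)} In each case of Theorem~\ref{sharp}, $\rho_{l-1}\to1$ and $\Theta_l/\bar\Theta\to\vartheta$. Here $\vartheta=1/3$ in case \textup{(ii)}, and $\vartheta=1$ otherwise.
\end{lemma}

\begin{proof}
Since $\chi\le4/3$, we have $\rho_i>0$ for $i\ge1$. Put $\gamma_i=1-|\rho_i|$. Then
\begin{equation}\label{sum}
\gamma_{i+1}=\chi\gamma_i(1-\gamma_i/2)\ge\chi|\rho_i|\gamma_i,\qquad
\Theta_l=\sum_{i=0}^{l-1}\rho_i\prod_{s=i}^{l-2}(\chi\rho_s).
\end{equation}

(a) By telescoping, the $i$th term has absolute value at most $\gamma_{l-1}/\gamma_i\le1/\gamma_i$. The map $s\mapsto\chi s(1-s/2)$ is increasing on $[0,1]$, and is at least $s$ on $[0,1-\bar r/2]$. Hence $\gamma_i\ge\min(\gamma,1-\bar r/2)$ for all $i$.

(b) In case (i), $\chi<1$ and $\gamma_i\le\chi^i$. Dominated convergence in \eqref{sum}, indexed by $l-1-i$, gives $\Theta_l\to1/(1-\chi)=\lim\bar\Theta$.

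In case (ii), $\chi=1$ and $1/\gamma_{i+1}-1/\gamma_i=1/(2-\gamma_i)$, so $i\gamma_i\to2$. The bounded sequence $\vartheta_i=\Theta_i/i$ then satisfies $(i+1)(\vartheta_{i+1}-\vartheta_i)=1-3\vartheta_i+o(1)$. Hence $\vartheta_i\to1/3$.

In case (iii), eventually $\rho_i\ge1-\chi^l\gamma>0$ for all $i<l$. Each term of \eqref{sum} has at most $l$ such factors, so $1\ge\Theta_l/\bar\Theta\ge1-l\chi^l\gamma$.
\end{proof}

\subsection{Finite width}

Let $P=2^lNk$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $|X|\le(P\log w)^CY$ with $C$ depending only on $\omega$. Let $\theta_0$ be the initialization, let $J_0=J(\theta_0)$, and set
\[
\mathcal T=\{\theta_0+J_0^T\alpha+\zeta:\ |\alpha|\le w^{1/16},\ |\zeta|\le w^{-1/8}\}.
\]

\begin{lemma}\label{width}
Let the inputs be unit vectors, $l\ge2$ and $w\ge P^{C'}$, where $C'=C'(\omega)$ is large. With probability at least $1-1/w$, for all $n,n'$,
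\[
\ip{h_n^{l-1}}{h_{n'}^{l-1}}=\rho_{l-1}+\tilde O(w^{-1/2}),\qquad
\|J_nJ_{n'}^T-\Theta_lI\|\lesssim w^{-1/2}\qquad\text{at }\theta_0,
\]
and moreover $\|J_0\|\lesssim1$ and $\sup_{\theta\in\mathcal T}\|J(\theta)-J_0\|\lesssim w^{-1/4}$.
\end{lemma}

\begin{proof}
We use two standard facts.
\begin{itemize}
\item[(G1)] A polynomial of degree at most $4$ in jointly Gaussian variables deviates from its mean by more than $s$ standard deviations with probability at most $Ce^{-c\sqrt s}$, for absolute $C,c>0$ \cite[Theorem 6.7]{Janson}.
\item[(G2)] Let $G$ be a standard Gaussian matrix, and let $D,Z$ be fixed. Then $\mathbb E\|DGZ\|_F\le\|D\|_F\|Z\|_F$ and $\mathbb E\|DGZ\|\le\|D\|\|Z\|_F+\|D\|_F\|Z\|$. Each norm exceeds its mean by more than $s\|D\|\|Z\|$ with probability at most $e^{-s^2/2}$ \cite[Propositions 10.1 and 10.3]{HMT}.
\end{itemize}
We apply them conditionally, with $s=\log^4w$ and $s=\log w$ respectively. There are $w^{O(1)}$ applications, so all succeed with probability at least $1-1/w$.

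Let $D^i=\partial h^i/\partial u^i$ and $U^i=\partial u^i/\partial\theta$, evaluated at $\theta_0$. Thus $(D^iv)_j=2\varsigma\ip{u^i_j}{v_j}$. We omit the index of the input when only one input is involved.

\medskip\noindent\emph{Step 1: features.} Given the earlier layers, the neurons of layer $i$ are independent, and
\[
\mathbb E\ip{h^i_n}{h^i_{n'}}=\frac{|h^{i-1}_n|^2|h^{i-1}_{n'}|^2+2\beta\ip{h^{i-1}_n}{h^{i-1}_{n'}}^2}{1+2\beta}.
\]
While the feature norms are at most $2$, the standard deviation is $O(w^{-1/2})$, and earlier errors are multiplied by at most a constant per layer. By (G1) and induction, $\ip{h^i_n}{h^i_{n'}}=\rho_i+\tilde O(w^{-1/2})$. In particular $1/2\le|h^i|\le2$. For hidden layers, (G1) also gives
\begin{equation}\label{pre}
\max_j|u^i_j|\le C\log^4w,\qquad \frac1w\sum_ju^i_{n,jb}u^i_{n',jb}=\omega_b\rho_{i-1}+\tilde O(w^{-1/2}).
\end{equation}
Hence $\|D^i\|\le Cw^{-1/2}\log^4w$. Also $\|D^i\|_F^2=4\varsigma\|h^i\|_1\le8$. By (G2), $\|W^i\|\lesssim\sqrt w$ for $i\ge2$.

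\medskip\noindent\emph{Step 2: derivatives.} Let $2\le i<l$, and let $Z$ be a matrix with $w$ rows determined by $W^1,\dots,W^{i-1}$. Let $h=h^{i-1}$, and let $\Pi$ be the orthogonal projection onto $h^\perp$. Since $D^iu^i=2h^i$,
\[
Z':=D^iW^iZ=\frac{2h^ih^TZ}{|h|^2}+D^iW^i\Pi Z .
\]
The first term has rank at most one and norm at most $8\|Z\|$. Given the earlier layers, $W^i\Pi$ is independent of $u^i$, and hence of $D^i$. The entries of $W^i$ have variance at most $1$, constant along each row. So (G2) yields
\begin{equation}\label{prop}
\|Z'\|_F\le12\|Z\|_F,\qquad \|Z'\|\le12\|Z\|+\|D^i\|\|Z\|_F .
\end{equation}
Start from $Z=D^i$ and iterate \eqref{prop} through the later hidden layers, noting that $12^l\le P^4$. This gives $\|\partial h^{i'}/\partial u^i\|\lesssim w^{-1/2}$ for $1\le i\le i'<l$. Multiplying by $W^{i'+1}$, and then summing the contributions of the layers to $U^i$, we obtain
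\begin{equation}\label{jac}
\|\partial u^{i'}/\partial u^i\|\lesssim1,\qquad \|U^i\|\lesssim1\qquad(1\le i\le i'\le l).
\end{equation}

Next let $i<l$, and let $v\in\R^w$ be determined by $W^1,\dots,W^i$. Iterate the first bound in \eqref{prop} from $Z=v$, and apply (G1) to the last layer. This gives
\begin{equation}\label{vec}
|(\partial z/\partial h^i)v|\lesssim|v| .
\end{equation}
We use \eqref{vec} for two families of vectors. The coordinate vectors show that every column of $\partial z/\partial h^i$ has norm $\lesssim1$. For the second family, let $\mathbf e$ be a coordinate vector of $\R^{wr}$. The vector $(U^i_n)^T\mathbf e$ is supported on the first $i$ layers, so
\[
J_{n'}(U^i_n)^T\mathbf e=(\partial z_{n'}/\partial h_{n'}^i)\,v,\qquad v=D^i_{n'}U^i_{n'}(U^i_n)^T\mathbf e,\qquad |v|\lesssim w^{-1/2}.
\]
Thus every row of $U^i_nJ_0^T$ has norm $\lesssim w^{-1/2}$. Consequently, for all $\alpha$,
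\begin{equation}\label{flat}
\max_j|(U^iJ_0^T\alpha)_j|\lesssim w^{-1/2}|\alpha|\qquad(i<l).
\end{equation}

\medskip\noindent\emph{Step 3: the kernel at initialization.} Put $S^0=0$ and $S^i=D^i_nU^i_n(D^i_{n'}U^i_{n'})^T$. By \eqref{jac}, $\|S^i\|\lesssim1/w$. Hence $\|S^i\|_F\lesssim w^{-1/2}$ and $\tr S^i\lesssim1$. The chain rule gives
\[
U^{i+1}_n(U^{i+1}_{n'})^T=\ip{h^i_n}{h^i_{n'}}I+W^{i+1}S^i(W^{i+1})^T .
\]
The matrix $S^i$ is independent of $W^{i+1}$. Given $S^i$, each entry of the last term has standard deviation at most $\sqrt2\|S^i\|_F$. By (G1), the left side is therefore entrywise within $\tilde O(w^{-1/2})$ of a diagonal matrix. Its diagonal entries are $\rho_i+\omega_b\tr S^i$ in a hidden layer, and $\rho_i+\beta\tr S^i$ in the output layer.

For a hidden layer, insert this entrywise estimate into the definition of $S^{i+1}$ and use \eqref{pre}:
\[
\tr S^{i+1}=4\varsigma^2\sum_{j,b}u^{i+1}_{n,jb}u^{i+1}_{n',jb}(\rho_i+\omega_b\tr S^i)+\tilde O(w^{-1/2})
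=\frac\chi\beta\rho_i(\rho_i+\beta\tr S^i)+\tilde O(w^{-1/2}).
\]
So $\rho_i+\beta\tr S^i$ satisfies the recursion \eqref{rec} for $\Theta_{i+1}$, with an error $\tilde O(w^{-1/2})$ per step. Errors grow by a factor of at most $4/3$ per layer. This proves the estimate for $J_nJ_{n'}^T$.

\medskip\noindent\emph{Step 4: stability on $\mathcal T$.} Let $V=J_0^T\alpha+\zeta$, with $|\alpha|\le w^{1/16}$ and $|\zeta|\le2w^{-1/8}$. Let $V^i$ be its block in layer $i$. Define
\[
\Delta^i=u^i(\theta_0+V)-u^i(\theta_0),\qquad E^i=\Delta^i-U^iV,\qquad
Q^i_j=\varsigma|\Delta^i_j|^2,\qquad R^i=V^{i+1}(D^i\Delta^i+Q^i).
\]
Then $E^1=0$ and $E^{i+1}=W^{i+1}D^iE^i+W^{i+1}Q^i+R^i$. Hence
\begin{equation}\label{duhamel}
E^{i'}=\sum_{i<i'}\frac{\partial u^{i'}}{\partial u^{i+1}}\big(W^{i+1}Q^i+R^i\big).
\end{equation}
Suppose that $|E^i|\le w^{-1/8}$ for a hidden layer $i$. Write $\Delta^i=U^iJ_0^T\alpha+(U^i\zeta+E^i)$. By \eqref{jac} and \eqref{flat}, $|\Delta^i|\lesssim w^{1/16}$ and
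\[
|Q^i|\lesssim w^{-1/2}\big(w^{-7/16}w^{1/16}+w^{-1/4}\big)\lesssim w^{-3/4},\qquad
\|Q^i\|_1\lesssim w^{-3/8},\qquad |R^i|\lesssim w^{-3/8}.
\]
The implied constants do not depend on $i$. If the supposition holds for all $i<i'$, then \eqref{duhamel} gives $|E^{i'}|\lesssim w^{-1/4}$, and so $|E^{i'}|\le w^{-1/8}$. By induction it holds in every layer.

For $i'=l$, the matrix multiplying $Q^i$ in \eqref{duhamel} is $\partial z/\partial h^i$, whose columns have norm $\lesssim1$. Therefore
\[
|E^l|\lesssim\sum_{i<l}\big(\|Q^i\|_1+|R^i|\big)\lesssim w^{-3/8}.
\]

Now take $\theta\in\mathcal T$ and a unit vector $\mathbf e$ in parameter space. Along the segment $\theta+sw^{-1/8}\mathbf e$, $|s|\le1$, the error $E^l$ is a polynomial in $s$ of degree less than $2^l$. Its derivative at $0$ is $w^{-1/8}(J_n(\theta)-J_n(\theta_0))\mathbf e$. By Bernstein's inequality, the derivative of a polynomial at $0$ is bounded by its degree times its sup norm on $[-1,1]$. Hence $\|J_n(\theta)-J_n(\theta_0)\|\lesssim w^{-1/4}$.
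\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $C$ large. The hypotheses imply $l\ge2$ and $2^l\ge H^C$. So Lemma~\ref{width} applies, $1/w\le\tau/2$, and $w^{1/10}\ge H^C$.

Given the hidden layers, $\Phi_{nc}$ is $\beta|h_n^{l-1}|^2$ times a chi-squared variable with $r$ degrees of freedom. When $1/2\le|h_n^{l-1}|\le2$, each condition in \eqref{B} fails with probability $O(B^{-c})$, where $c>0$ and the implied constant depend only on $\omega$. So, with probability at least $1-\tau$, the conclusions of Lemma~\ref{width} hold and \eqref{B} holds with $B=H^{C_1}$, where $C_1=C_1(\omega)$. The rest of the proof is deterministic.

Let $\Lambda$ be as in Theorem~\ref{diag}, and put $\delta=\epsilon/(2\Lambda)$. Both $\Lambda$ and $1/\delta$ are bounded by powers of $H$ that do not depend on $C$. By Lemmas~\ref{limit}(a) and~\ref{width}, the defect of $\mathcal T$ is at most
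\[
\frac{Nl\,\chi^{1-l}}{\gamma(1-\bar r/2)}+\tilde O(w^{-1/4})\le\delta .
\]
Also $\eta\le\delta/\Lambda$.

We claim that the path stays in $\mathcal T$ until time $\exp(w^{1/10})+1$. Suppose it has stayed in $\mathcal T$ up to a point $\theta$ reached by that time. By \eqref{total}, the total force so far is at most $2N\Lambda w^{1/20}\le w^{1/16}$. Split $J=J_0+(J-J_0)$ in the flow or in the updates. Since $\lambda\ge1$, this gives
\[
\theta=\theta_0+J_0^T\alpha+\zeta,\qquad |\alpha|\le w^{1/16},\qquad |\zeta|\lesssim w^{-1/4}w^{1/16}=w^{-3/16}.
\]
Thus $|\zeta|\le w^{-1/8}/2$, and $\theta$ is an interior point of the closed set $\mathcal T$. The claim follows by continuity.

Theorem~\ref{diag} now applies on $[0,\exp(w^{1/10})]$. Since $\Lambda^2\delta^2=\epsilon^2/4<\epsilon$, the margin is $\epsilon$-monotone. The second inequality in \eqref{new} gives $\dm\ge1-\epsilon$ once $\log t\ge2\Lambda/\epsilon$. This holds for $t\ge\exp(H^C)$.
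\end{proof}

\subsection{Proof of sharpness}

\begin{proof}[Proof of Theorem~\ref{sharp}]
By Lemmas~\ref{limit}(b) and~\ref{width}, at initialization the diagonal blocks of $K$ tend in probability to $I$, and the other blocks tend to $\vartheta I$. Also $\ip{h^{l-1}_n}{h^{l-1}_{n'}}\to1$ for all $n,n'$. Hence $(z_1,\dots,z_N)$ converges in law to $(z^*,\dots,z^*)$, where $z^*=(z^*_1,z^*_2)\sim\mathcal N(0,\beta I_{2r})$.

For $k=2$, both $\dm$ and $N\,d\dm/dt=\ip g{Kf}$ are continuous in $(z,K)$ wherever all $z_n\ne0$. We evaluate them at the limit. Let $p_1,p_2$ be the softmax probabilities of $z^*$, and let $v=(z^*_1,-z^*_2)$. Let $g^*$ be the margin gradient for label $1$. Examples of class $1$ have $(g_n,f_n)=(g^*,p_2v)$. Examples of class $2$ have $(g_n,f_n)=(-g^*,-p_1v)$. So $\ip g{Kf}$ converges in law to
\[
\ip{g^*}{v}\Big[(1-\vartheta)(N_1p_2+N_2p_1)+\vartheta(N_1-N_2)(N_1p_2-N_2p_1)\Big].
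\]
By Lemma~\ref{key}, $\ip{g^*}v>0$ almost surely. As $p_2\to0$, the bracket tends to $N_2\big(1-\vartheta-\vartheta(N_1-N_2)\big)$, which is negative in all three cases. Since $z^*$ has full support, the limit is negative with positive probability. The limit of $\dm$ is at most $(N_1-N_2)/N\le1-2/N$. The portmanteau theorem, applied to the open event in the statement, completes the proof.
\end{proof}

\end{document}
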